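\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\rlr{{\sf Rlr}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cK{{\cal K}}
\def\cE{{\cal E}}
\def\cD{{\cal D}}
\def\dr{{\partial r}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{A universal threshold for the failure of regularized logistic regression on regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\ell_1$-regularized logistic regression as a method for learning the graph of a ferromagnetic Ising model with coupling $\theta$. Bento and Montanari proved that, with vanishing regularization, it fails on \emph{some} graphs of degree $\Delta$ when $\theta\Delta$ exceeds a large constant. We prove that, for large $\Delta$, it fails on \emph{every} large $\Delta$-regular graph in which two vertices share at most $\Delta^{1-\eps}$ neighbors, whenever $\theta\Delta\ge K_*+\eps$, where $K_*\approx 1.191$. The failure affects most vertices, at every sample size, even if the small regularization parameter is tuned separately at each vertex using the data. No girth, expansion or symmetry assumption is made, and the constant $K_*$ is optimal.
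\end{abstract}

\section{Introduction and main results}

The ferromagnetic Ising model with coupling $\theta>0$ on a simple graph $G=(V=[p],E)$ is the probability measure
\begin{equation}
\mu_{G,\theta}(x)=\frac1Z\exp\Big\{\theta\sum_{uv\in E}x_ux_v\Big\},\qquad x\in\{+1,-1\}^V.\label{eq:ising}
\end{equation}
In structural learning one observes $n$ independent samples $x^{(1)},\dots,x^{(n)}$ from \eqref{eq:ising} and has to output $G$. For a fixed $\delta\in(0,1)$, the sample complexity $n_{\sf Alg}(G,\theta)$ of an algorithm is the least $n$ at which it succeeds with probability at least $1-\delta$. It is infinite if there is no such $n$.

A standard algorithm is the regularized logistic regression $\rlr(\lambda)$ of Ravikumar, Wainwright and Lafferty \cite{RWL}. It regresses each spin on the others with an $\ell_1$ penalty of weight $\lambda$, and reads off the neighborhood from the support of the solution. Bento and Montanari \cite{BM} showed that it learns all graphs of maximum degree $\Delta$ when $\theta\Delta$ is small. Their main theorem \cite[Theorem 2.8]{BM} is a converse. For some constant $K$, if $\Delta>3$ and $\theta>K/\Delta$, then there exist graphs of degree $\Delta$ with $n_{\rlr(\lambda)}=\infty$ for all `reasonable' $\lambda$. Here reasonable means that $\lambda$ vanishes as $n\to\infty$ and that the algorithm succeeds on stars.

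Their examples are random regular graphs, on which the model can be solved by a tree recursion. This leaves open the following question.
\begin{quote}
\emph{Is the failure a feature of a few solvable families, or does it occur on all regular graphs of a simple local description? If so, from which value of $\theta\Delta$ on?}
\end{quote}
We answer it for large degrees. Let $h_*\approx 0.7717$ and $K_*$ be defined by
\begin{equation}
2h_*\tanh h_*=1,\qquad K_*=\frac{h_*}{\tanh h_*}=2h_*^2\approx1.191.\label{eq:Kstar}
\end{equation}
For all $\theta\ge(K_*+\eps)/\Delta$, the algorithm with small $\lambda$ fails at most vertices of every large $\Delta$-regular graph whose codegrees are at most $\Delta^{1-\eps}$ (Theorem \ref{th:main}). For $\theta\le(K_*-\eps)/\Delta$, it learns some of these graphs from $O(\log p)$ samples (Theorem \ref{th:sharp}).

\subsection{A toy example}\label{sec:toy}

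The origin of $K_*$ can be seen in the plus state $\mu_+$ of the infinite $\Delta$-regular tree. This discussion is informal, and Appendix \ref{app:tree} contains the rigorous version. Let $M$ be the sum of the spins adjacent to the root. A small penalty shrinks the fitted couplings from $\theta$ to $\theta-t$. This leaves a residual
\[
\tanh(\theta M)-\tanh((\theta-t)M)\approx t\,g(M),\qquad g(M)=M\sech^2(\theta M).
\]
A false neighbor is selected if it is more correlated with the residual than the true neighbors are. If $m_+$ is the magnetization, the correlation of $g(M)$ with a remote spin is $m_+\E_+g(M)$. Its correlation with a true neighbor is $m_+\E_+g(M)+\Cov_+(M,g(M))/\Delta$. So the method fails when this covariance is negative.

For large $\Delta$ and $\beta=\theta\Delta>1$, the field $\theta M$ concentrates near $\beta m$, where $m=\tanh(\beta m)$. The function $s\sech^2s$ increases on $[0,h_*]$ and decreases afterwards. The covariance therefore changes sign when $\beta m=h_*$, that is, when $\beta=K_*$.

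This effect is small: it has order at most $1/\Delta$, and it decays exponentially in $\beta$. The geometry of the graph can destroy it. On a disjoint union of cliques $K_{\Delta+1}$, every non-neighbor is independent of the residual, at every temperature. The content of our result is that a mild bound on codegrees is enough to preserve the effect, although the graph may have many short cycles, narrow bottlenecks and no long-range order.

\subsection{Outline of the paper}

Section \ref{sec:results} states the results. Section \ref{sec:proofs} reduces failure to the violation of an incoherence condition and proves this violation. The proof linearizes the equations satisfied by the correlations of the spins with the residual. It relies on two facts about the Ising model on an arbitrary regular graph with small codegrees. The first describes the local fields with precision $o(1/\Delta)$ (Appendix \ref{app:fields}). The second shows that, across most edges, the signs of the local fields disagree much less often than a single spin flips (Appendix \ref{app:good}). Appendix \ref{app:tree} treats graphs of large girth, which give the optimality of $K_*$ and the case of small degrees.

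\subsection{Further related work}

The closest work is \cite{BM}. Besides random regular graphs, it treats the two-dimensional grid at large $\theta$ by a series expansion, and it sketches an argument for failure on the non-regular graphs $K_{2,\Delta}$. Its Lemma 4.3 locates the incoherence threshold of random regular graphs at $\theta\Delta\to h^2\approx1.439$, where $h\tanh h=1$. A factor $2$ is lost in the last simplification leading to this value in \cite[Appendix C.3]{BM}: the terms displayed there add up to $(2h\tanh h-1)/(2\cosh^4h)$. Once it is restored, that calculation gives $K_*$. The value of the constant on the tree is thus essentially due to Bento and Montanari. What is new here is that it governs a whole class of graphs. The necessity of incoherence conditions goes back to Zhao and Yu \cite{ZY} for the Lasso, and to \cite{BM} for the Ising model.

It is now known that bounded-degree Ising models can be learned efficiently at all temperatures \cite{Bresler,VMLC,KM}. Logistic regression itself achieves this if its output is thresholded \cite{LVMC,WSD}. Our results, like those of \cite{BM}, concern the support of the estimator without thresholding. In that setting Meng, Obuchi and Kabashima \cite{MOK} showed consistency of the Lasso on random regular graphs in the paramagnetic phase. We know of no earlier failure result for a class of graphs specified only by degrees and codegrees.

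In Appendix \ref{app:fields} we condition on a net in the span of the large eigenvalues of the adjacency matrix. This idea comes from work on the mean-field approximation, in particular by Basak and Mukherjee \cite{BaMu} and Eldan \cite{Eldan}. We also need the next term of the free energy, which is the Onsager correction \cite{TAP}. The matching lower bound comes from Ruozzi's theorem on the Bethe partition function \cite{Ruozzi}.

\section{Results}\label{sec:results}

For $r\in V$ and $a\in\reals^{V\setminus r}$, write $a\cdot x=\sum_{k\ne r}a_kx_k$. For $\lambda>0$, the algorithm $\rlr(\lambda)$ estimates the neighborhood $\dr$ by the support of a minimizer of
\begin{equation}
\frac1n\sum_{l=1}^n\log\Big(1+e^{-2x_r^{(l)}\,a\cdot x^{(l)}}\Big)+\lambda\|a\|_1.\label{eq:rlr}
\end{equation}
It \emph{succeeds} if, for each $r$, every minimizer has support $\dr$.\footnote{The pseudo-code in \cite{BM} retains only positive coefficients, but the analysis there, as in \cite{RWL}, requires all coefficients outside $\dr$ to vanish. We use the latter criterion.} We say that $r$ is \emph{clean at $\lambda$} if every minimizer of \eqref{eq:rlr} is supported inside $\dr$. This is a weaker requirement, since it allows true neighbors to be missed.

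\subsection{Failure above the threshold}

\begin{definition}
For $\eps\in(0,1)$, let $\cG(\Delta,\eps)$ be the class of $\Delta$-regular graphs in which any two distinct vertices have at most $\Delta^{1-\eps}$ common neighbors.
\end{definition}

For large $\Delta$ this class contains all $\Delta$-regular graphs without $4$-cycles, the tori $({\mathbb Z}/L{\mathbb Z})^d$ with $2d=\Delta$ and $L\ge3$, and, with high probability, large random $\Delta$-regular graphs.

\begin{thm}\label{th:main}
For every $\eps\in(0,1)$ there exist $\Delta_0$ and $c>0$ with the following property. Let $\Delta\ge\Delta_0$ and $\theta\ge(K_*+\eps)/\Delta$. Then there are $\lambda_0>0$ and a sequence $\delta_p\to0$ such that, for every $G\in\cG(\Delta,\eps)$ on $p$ vertices and every $n\ge1$,
\[
\prob\Big\{\#\{r:\ r\text{ is clean at some }\lambda\in(0,\lambda_0]\}>\Delta^{-c}p\Big\}\le\delta_p.
\]
\end{thm}

The degree $\Delta_0$ does not depend on $\theta$, so the theorem covers the whole range from the threshold down to zero temperature. The quantifier over $\lambda$ is inside the probability. Hence $\lambda$ may depend on the vertex, on the samples, and even on $G$.

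For small degrees we have a result only under a girth assumption and without the sharp constant.

\begin{thm}\label{th:small}
There is a numerical constant $K$ with the following property. Let $\Delta\ge3$ and $\theta>K/\Delta$. Then there is $\lambda_0>0$ such that, along every sequence of $\Delta$-regular graphs with girth tending to infinity,
\[
\sup_{n\ge1}\prob\{\rlr(\lambda)\text{ succeeds for some }\lambda\in(0,\lambda_0]\}\to0.
\]
\end{thm}

When $n$ is bounded and $p\to\infty$, the algorithm fails for all $\lambda>0$ (Lemma \ref{le:nec}). So both theorems give $n_{\rlr(\lambda)}(G,\theta)=\infty$ for all large graphs in question, whenever $\lambda$ is bounded by a function of $n$ that tends to zero. In particular they contain \cite[Theorem 2.8]{BM}, extend it to $\Delta=3$, and remove its assumption of success on stars.

\subsection{Optimality}

Theorem \ref{th:main} becomes false if $K_*$ is lowered, or if the restriction to small $\lambda$ is dropped.

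\begin{thm}\label{th:sharp}
Let $\Delta\ge3$, and let $G_p$ be a sequence of vertex-transitive $\Delta$-regular graphs, indexed by their number of vertices, with girth tending to infinity.
\begin{itemize}
\item[(a)] If $\eps\in(0,1)$, $\Delta\ge\Delta_1(\eps)$ and $0<\theta\le(K_*-\eps)/\Delta$, then $n_{\rlr(\lambda)}(G_p,\theta)=O(\log p)$ as $p\to\infty$, for every sufficiently small fixed $\lambda>0$.
\item[(b)] For every $\theta>0$ there is a fixed $\lambda>0$ such that $n_{\rlr(\lambda)}(G_p,\theta)=O(\log p)$ as $p\to\infty$.
\end{itemize}
\end{thm}

Such sequences exist for every $\Delta$. One can take Cayley graphs of finite quotients of the free product of $\Delta$ copies of ${\mathbb Z}/2{\mathbb Z}$, which is residually finite. Thus $K_*$ is the exact point from which \emph{all} graphs of the class defeat the algorithm. Individual graphs may do so earlier.

\section{Proofs}\label{sec:proofs}

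\subsection{Notation and preliminary remarks}\label{sec:notation}

Let $X\sim\mu_{G,\theta}$ and $\beta=\theta\Delta$. Given $r$, put $S=\dr$, $S^c=V\setminus(S\cup\{r\})$ and $M=\sum_{j\in S}X_j$. The population Hessian of the loss at the true parameter, and the incoherence parameter of $r$, are
\[
Q_{ik}=\E\{X_iX_k\sech^2(\theta M)\},\qquad \cI_r=\max_{i\in S^c}\,Q_{iS}Q_{SS}^{-1}\one .
\]
The matrix $Q_{SS}$ is positive definite, because $X_S$ takes every value with positive probability. Define the scores
\[
W_k(a)=\frac1n\sum_{l=1}^nx_k^{(l)}\big(x_r^{(l)}-\tanh(a\cdot x^{(l)})\big).
\]
A vector $a$ minimizes \eqref{eq:rlr} if and only if
\begin{equation}
|W_k(a)|\le\lambda\ \text{ for all }k\ne r,\qquad W_k(a)=\lambda\sign(a_k)\ \text{ whenever }a_k\ne0.\label{eq:kkt}
\end{equation}

For $G\in\cG(\Delta,\eps)$, let $P$ be the adjacency matrix divided by $\Delta$. We have $(P^2)_{vv}=1/\Delta$ and $(P^2)_{uv}\le\Delta^{-1-\eps}$ for $u\ne v$. Hence all entries of $P^3$, and so of all higher powers, are at most $\Delta^{-1-\eps}+\Delta^{-2}$. In particular
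\begin{equation}
(P^t)_{uv}\le2\Delta^{-1-\eps}\qquad\text{for }t\ge2,\ u\ne v.\label{eq:walk}
\end{equation}
For $\beta\ge1.1$, let $m$ be the positive solution of $m=\tanh(\beta m)$. It increases with $\beta$, and $m\ge1/2$. Set
\[
D=1-m^2,\qquad Y=PX,\qquad\sigma_v=\sign(Y_v),\qquad\zeta_v=|Y_v|-m,\qquad\ell=\frac{\log\Delta}{\sqrt\Delta},
\]
with $\sign(0)=1$. Note that $D=\sech^2(\beta m)\ge e^{-2\beta}$, and that $\tanh(\beta Y_v)$ is the conditional mean of $X_v$ given the other spins. We write $\avg_v$ and $\avg_{uv}$ for averages over vertices and over edges.

In statements about $\cG(\Delta,\eps)$, the degree is assumed to exceed a constant depending only on $\eps$. The constants $C,c>0$, and those implied by $O(\cdot)$, also depend only on $\eps$. The symbol $\eta$ stands for $\Delta^{-c}$, and $\Lambda$ stands for $C(\log\Delta)^C$, with constants that may change between occurrences. Thus $\Lambda\eta$ and $\sqrt\eta$ can be replaced by $\eta$, and so can $\beta^C\eta$ when $\beta\le\log^2\Delta$.

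\subsection{Proof of Theorem \ref{th:main}: failure on every graph of the class}

The first lemma converts a violation of incoherence into failure. It is a version of \cite[Lemmas 4.1 and 4.2]{BM} that is uniform in $n$ and $\lambda$.

\begin{lemma}\label{le:nec}
Fix $\Delta$, $\theta$ and $\gamma>0$. There are $\lambda_0>0$ and $\delta'_p\to0$ such that, for every $\Delta$-regular graph on $p$ vertices, every vertex $r$ with $\cI_r\ge1+\gamma$ and every $n$,
\[
\prob\{r\text{ is clean at some }\lambda\in(0,\lambda_0]\}\le\delta'_p.
\]
Moreover, for fixed $n$, the probability that $\rlr(\lambda)$ succeeds for some $\lambda>0$ tends to $0$ as $p\to\infty$, uniformly over $\Delta$-regular graphs.
\end{lemma}

The second lemma is the core of the paper.

\begin{lemma}\label{le:key}
If $G\in\cG(\Delta,\eps)$ and $\beta\ge K_*+\eps$, then $\cI_r\ge1+\Delta^{-2}e^{-3\beta}$ for all but a fraction $\eta$ of the vertices $r$.
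\end{lemma}

Its proof uses the next two lemmas, which are proved in Appendices \ref{app:fields} and \ref{app:good}.

\begin{lemma}\label{le:fields}
If $G\in\cG(\Delta,\eps)$ and $1.1\le\beta\le\log^2\Delta$, then
\[
\avg_{uv}\prob\{\sigma_u\ne\sigma_v\}+\avg_v\E(\zeta_v^2-\ell^2)_++\avg_v\Big|\E\zeta_v^2-\frac D\Delta\Big|\le\frac\eta\Delta.
\]
\end{lemma}

Call a vertex $v$ \emph{flipped} if $X_vY_v\le-0.96$, and put $\delta_*=\Delta^{-10}e^{-10\beta}$.

\begin{lemma}\label{le:good}
There is $\beta_1=\beta_1(\eps)$ with the following property. In every $G\in\cG(\Delta,\eps)$, all but a fraction $\eta/\Delta$ of the edges and of the vertices can be declared \emph{good}, independently of $\beta$, so that for $\beta\ge\beta_1$:
\begin{itemize}
\item[(a)] for a good edge $uv$, $\ \prob\{\sigma_u=\sigma_v,\ |Y_u|\ge0.96,\ |Y_v|\ge0.96\}\ge1-\delta_*$;
\item[(b)] any given $t\le\Delta/100$ vertices are all flipped with probability at most $e^{-1.9\beta t}$;
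\item[(c)] for a good vertex $v$, if $\beta\le\log^2\Delta$, then $\prob\{|\zeta_v|>1/\beta\}\le2\Delta\delta_*$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Lemma \ref{le:nec} with $\gamma=\Delta^{-2}e^{-3\beta}$. By Lemma \ref{le:key}, at most $\Delta^{-c}p$ vertices have $\cI_r<1+\gamma$. Among the others, the expected number that are clean at some $\lambda\le\lambda_0$ is at most $\delta'_pp$. By Markov's inequality, this number exceeds $\Delta^{-c}p$ with probability at most $\Delta^c\delta'_p\to0$. The theorem follows with $c/2$ in place of $c$.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{le:nec}]
In this proof, constants depend on $\Delta,\theta,\gamma$. Fix an independent set $J\subseteq S^c$ with $|J|\ge(p-\Delta-1)/(\Delta+1)$. Given all sampled spins outside $J$, the variables $x_k^{(l)}$, $k\in J$, $l\le n$, are independent. Each takes either value with probability at least $\alpha=1/(1+e^{2\beta})$.

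\emph{Bounded $n$.} With probability at least $1-(1-\alpha^n)^{|J|}$, some $k\in J$ has $x_k^{(l)}=x_r^{(l)}$ for all $l$. Suppose this happens, and let $a$ be a minimizer. The vector whose only entry is $\|a\|_1$, at position $k$, is then a minimizer too, because $x_r\,a\cdot x\le\|a\|_1$. So the algorithm fails for every $\lambda$. If $\lambda<1$, then $a\ne0$ because $W_k(0)=1$, and hence $r$ is not clean.

\emph{Large $n$.} Let $i$ attain the maximum defining $\cI_r$. Fix $A>0$ and put $t=A/\sqrt n$. By Markov's inequality, with probability at least $1-2^{\Delta+2}/A$, the empirical law of $X_{S\cup\{r,i\}}$ is within $\ell_1$ distance $t$ of the true law. On this event, for all $a\in\reals^S$ and $k\in S\cup\{i\}$, the score $W_k(a)$ is within $2t$ of
\begin{equation}
\overline W_k(a)=\E\{X_k(\tanh(\theta M)-\tanh(a\cdot X))\}=Q_{kS}(\theta\one-a)+O(\|a-\theta\one\|_2^2).\label{eq:score}
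\end{equation}
Every value of $X_S$ has probability at least $\alpha^\Delta$. So the population loss on $\reals^S$ is convex, and uniformly strongly convex on the unit ball around $\theta\one$. Therefore $\|\overline W_S(a)\|_2\ge c\min\{1,\|a-\theta\one\|_2\}$.

Suppose some $a\in\reals^S$ minimizes \eqref{eq:rlr} for some $\lambda\le\lambda_0$. If $\lambda_0$ and $t$ are small, \eqref{eq:kkt} gives $\|a-\theta\one\|_2\le C(\lambda+t)$. Then $a$ is positive on $S$, so $W_S(a)=\lambda\one$. Eliminating $\theta\one-a$ from \eqref{eq:score} yields
\[
\lambda\ge W_i(a)\ge(1+\gamma)\lambda-C(t+\lambda^2).
\]
For a small enough $\lambda_0<1$, chosen independently of $A$, this forces $\lambda\le Ct$. Since $W_k$ is $1$-Lipschitz for the $\ell_1$ norm, we conclude that
\begin{equation}
\sqrt n\,|W_k(\theta\one)|\le CA\qquad\text{for all }k\in J.\label{eq:allsmall}
\end{equation}
This event does not involve $\lambda$. Given the spins outside $J$, the variables $nW_k(\theta\one)$, $k\in J$, are independent. Each is a sum of $n$ independent terms that are bounded by $2$ and have variance at least $c$. By the Berry--Esseen theorem, \eqref{eq:allsmall} has probability at most $(1-c(A))^{|J|}$ for $n\ge n_0(A)$, where $c(A)>0$.

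Combining the two cases, the supremum of the probability in the lemma over $n$, $G$ and $r$ has upper limit at most $2^{\Delta+2}/A$ as $p\to\infty$. Since $A$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Given $r$, let $u=Q_{SS}^{-1}\one/\|Q_{SS}^{-1}\one\|_1$, and put
\[
f=\sum_{j\in S}u_jX_j,\qquad b=\sum_{j\in S}u_j.
\]
Then $|f|\le1$, and $b>0$ because $Q_{SS}$ is positive definite. Let $w$ be a positive constant times $\sech^2(\beta Y_r)$, and set $\phi_k=\E\{X_kwf\}$. Then $\phi_j$ takes one value $\phi_S\in(0,\E w]$ for all $j\in S$, and
\begin{equation}
\cI_r=\max_{i\in S^c}\phi_i/\phi_S.\label{eq:ratio}
\end{equation}
We treat two ranges of $\beta$ separately.

\medskip\noindent{\bf Case I: $K_*+\eps\le\beta\le\log^2\Delta$.}
Put $\kappa=\beta D=2\beta m/\sinh(2\beta m)$. Since $\beta m\ge1/2$, we have $\kappa\le\kappa_0:=1/\sinh1<1$. Let $w_k=\sech^2(\beta Y_k)/D$, so that $w_k\le e^{2\beta}$ and $|\log w_k|\le2\beta|\zeta_k|$. We take $w=w_r$ and define
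\[
R=w_rf,\qquad\bar R=\E\{\sigma_rR\},\qquad\chi=\E|\sigma_rR-bm|.
\]

\emph{Step 1: choice of $r$.} Say that $k$ is \emph{linked} if it is a good vertex and is joined to $r$ by a path of at most two good edges. Define
\[
U_k=\ell^3+\E(\zeta_k^2-\ell^2)_++|\E\zeta_k^2-D/\Delta|+\prob\{\sigma_k\ne\sigma_r\}.
\]
A random walk started at a uniform vertex $r$ is stationary. So Lemma \ref{le:fields} and a union bound along the walk give $\avg_r(P^tU)_r\le(t+1)\eta/\Delta$. Also, a two-step walk from $r$ ends in $S\cup\{r\}$ with probability at most $\eta$. By Lemma \ref{le:good} and Markov's inequality, all but a fraction $\eta$ of the vertices $r$ satisfy:
\begin{itemize}
\item[(R1)] $\sum_{t\ge0}\kappa_0^t(P^tU)_r\le\eta/\Delta$;
\item[(R2)] all vertices of $S\cup\{r\}$ are linked;
\item[(R3)] a two-step walk from $r$ ends at a linked vertex of $S^c$ with probability at least $1/2$.
\end{itemize}
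Fix such an $r$.

For a good vertex $k$, we have $\beta|\zeta_k|\le C$, and so $w_k\le C$, outside an event of probability $2\Delta\delta_*$. For $\beta\ge\beta_1$ this is Lemma \ref{le:good}(c), and for $\beta<\beta_1$ it holds surely. In particular $|R|\le C$ outside such an event. All integrands below are $O(\beta^3e^{4\beta})$. Hence events of probability $O(\Delta\delta_*)$ contribute at most $D\Delta^{-8}\le DU_k$ to each expectation. We call these events negligible and absorb their contributions in the error terms.

By (R1), $U_k\le\eta$ for $k\in S\cup\{r\}$. Consequently, for these $k$,
\begin{equation}
\E|\zeta_k|+\prob\{\sigma_k\ne\sigma_r\}+\E|w_k-1|\le\eta.\label{eq:near}
\end{equation}
In particular $\E w_r\le2$ and $\chi\le3$.

\emph{Step 2: the source term.} Let $N_k=X_k-\tanh(\beta Y_k)$ and $s_k=\E\{N_kR\}$. For a function $F$ of the spins, let $\partial_kF$ be half the difference between its values at $X_k=1$ and at $X_k=-1$. Conditioning on the other spins gives
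\begin{equation}
\E\{N_kF\}=\E\{\sech^2(\beta Y_k)\,\partial_kF\}.\label{eq:ibp}
\end{equation}
As $R$ depends only on $X_S$, we get $s_k=0$ for $k\notin S$. For $j\in S$, the quantity $\partial_jR$ is the average over $X_j\in[-1,1]$ of the derivative of $w_rf$. On this interval $\beta Y_r$ varies by $2\theta$ and $f$ by $2|u_j|$. Therefore
\[
\partial_jR=w_r\big[u_j-2\theta\tanh(\beta Y_r)f+O(\theta|u_j|+\theta^2)\big].
\]
We insert this in \eqref{eq:ibp} and use \eqref{eq:near}, together with $|\tanh(\beta Y_r)-m\sigma_r|\le\beta|\zeta_r|$. The result is
\begin{equation}
s_j/D=u_j-2\theta m\bar R+O(\eta)\,(|u_j|+1/\Delta),\qquad j\in S.\label{eq:source}
\end{equation}
In particular $\|s\|_1\le C\beta$.

\emph{Step 3: a linear equation for $\phi$.} We expand $\tanh(\beta Y_k)=\sigma_k\tanh(\beta m+\beta\zeta_k)$ to second order, using $|\tanh'''|\le4\sech^2$. With $c_0=(1-\kappa)m-\beta^2mD^2/\Delta$, this gives
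\begin{align*}
\tanh(\beta Y_k)&=\kappa Y_k+c_0\sigma_k+\sigma_kT_k,\\
T_k&=-\beta^2mD\,(\zeta_k^2-D/\Delta)+O\big(\beta^3|\zeta_k|^3\min\{1,De^{2\beta|\zeta_k|}\}\big).
\end{align*}
Multiplying by $R$ and taking expectations, we obtain for every $k\in V$
\begin{equation}
\phi_k=s_k+\kappa(P\phi)_k+c_0\bar R+e_k,\qquad e_k=\E\{\sigma_kT_kR\}+c_0\E\{(\sigma_k-\sigma_r)R\}.\label{eq:linear}
\end{equation}
We claim that
\begin{equation}
|e_k|\le\Lambda(U_k+\chi/\Delta)\ \text{ for all }k,\qquad|e_k|\le D\Lambda(U_k+\chi/\Delta)\ \text{ for linked }k.\label{eq:errors}
\end{equation}
To see this, let $g_k=\min\{\zeta_k^2,\ell^2\}$. The variable $\zeta_k^2-D/\Delta$ differs from $g_k-\E g_k$ by at most $2U_k$ in $L^1$. Since $g_k-\E g_k$ is centered,
\[
|\E\{(g_k-\E g_k)\sigma_kR\}|\le\ell^2\,\E|\sigma_kR-bm|\le\ell^2(\chi+CU_k).
\]
Thus the quadratic part of $T_k$ satisfies the second bound in \eqref{eq:errors} for every $k$. Next, $\E|\zeta_k|^3\le CU_k$, as one sees by separating the cases $|\zeta_k|\le2\ell$ and $|\zeta_k|>2\ell$. So the cubic part contributes $O(\beta^3U_k)$ in general, and $O(D\beta^3U_k)$ if $k$ is good. Finally, the last term of $e_k$ is $O(U_k)$. For linked $k$ it is $O(DU_k)$. Indeed, either $\beta<\beta_1$ and $D\ge c$, or the event $\sigma_k\ne\sigma_r$ is negligible by Lemma \ref{le:good}(a). This proves \eqref{eq:errors}.

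Put $\psi_k=\phi_k-c_0\bar R/(1-\kappa)$, and let $\psi_S$ be its common value on $S$. Equation \eqref{eq:linear} gives $\psi=\sum_{t\ge0}\kappa^tP^t(s+e)$. Since $\kappa^t\le\beta D\kappa_0^{t-1}$ for $t\ge1$, every linked $k$ satisfies
\begin{equation}
|\psi_k-s_k|\le D\Lambda(\Gamma_k+\chi/\Delta),\qquad\Gamma=\sum_{t\ge0}\kappa_0^tP^tU+\sum_{t\ge1}\kappa_0^tP^t|s|.\label{eq:solve}
\end{equation}
Here $|s|$ is the vector of absolute values, which is supported on $S$. By (R1) and \eqref{eq:walk},
\begin{equation}
(P\Gamma)_r+(P^2\Gamma)_r\le\eta/\Delta.\label{eq:Gamma}
\end{equation}

\emph{Step 4: the vector $u$ is nearly constant.} Let $u_0=2\theta m\bar R+\psi_S/D$. By \eqref{eq:source}, \eqref{eq:solve} and (R2),
\begin{equation}
|u_j-u_0|\le\eta(|u_j|+1/\Delta)+\Lambda(\Gamma_j+\chi/\Delta),\qquad j\in S.\label{eq:u}
\end{equation}
We use this twice. First, $\sum_{j\in S}\Gamma_j\le\eta$ by \eqref{eq:Gamma}, and $\chi\le3$. Hence $|u_j-u_0|\le\eta$ for all $j$. Some $|u_j|$ is at most $1/\Delta$, so $\|u\|_\infty\le\eta$. By \eqref{eq:ibp}, $|\E N_jN_k|\le\theta$ for $j\ne k$, and therefore
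\[
\E\Big(\sum_{j\in S}u_jN_j\Big)^2\le\|u\|_\infty+\theta\le\eta.
\]
Also $\E|\tanh(\beta Y_j)-m\sigma_r|\le\eta$ for $j\in S$, by \eqref{eq:near}. It follows that $\E|f-bm\sigma_r|\le\eta$, and so $\chi\le\eta$.

We now sum \eqref{eq:u} over $j$ with this improved bound on $\chi$, and get $\sum_j|u_j-u_0|\le\eta$. Since $\|u\|_1=1$ and $b>0$, both $b$ and $\Delta u_0$ equal $1+O(\eta)$. Thus $\bar R=m+O(\eta)$, and
\[
\psi_S=\frac D\Delta\big(1-2\beta m^2+O(\eta)\big).
\]
By (R3) and \eqref{eq:Gamma}, some linked $i\in S^c$ has $\Gamma_i\le\eta/\Delta$. As $s_i=0$, \eqref{eq:solve} gives $|\psi_i|\le D\eta/\Delta$. Hence
\[
\phi_i-\phi_S=\frac D\Delta\big(2\beta m^2-1+O(\eta)\big).
\]
By \eqref{eq:Kstar}, $2\beta m^2=1$ at $\beta=K_*$. Since $m$ increases with $\beta$, we have $2\beta m^2-1\ge\eps/K_*$. Now \eqref{eq:ratio}, $\phi_S\le2$ and $D\ge e^{-2\beta}$ give the claim.

\medskip\noindent{\bf Case II: $\beta>\log^2\Delta$.}
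Let $q_v$ be the probability that $v$ is flipped.

\emph{Step 1: choice of $r$ and $i$.} Order the vertices by increasing $q_v$, breaking ties arbitrarily. In this step distances are measured in the graph of good edges. For all but a fraction $\eta$ of the vertices $r$, all edges at $r$ are good. For such $r$, let $i(r)$ be the first vertex in the order within distance $5$ of $r$. Call $r$ \emph{exceptional} if $i(r)\in\dr\cup\{r\}$.

Let $r,r'$ be exceptional vertices within distance $2$ of a vertex $v$. Then $i(r)$ is within distance $5$ of $r'$, and $i(r')$ is within distance $5$ of $r$. So $i(r)=i(r')$. Hence there are at most $\Delta+1$ exceptional vertices within distance $2$ of $v$. A two-step walk in $G$ from $v$ ends at one of them with probability at most $1/\Delta+(\Delta+1)\Delta^{-1-\eps}$. When $v$ is uniform, the endpoint is uniform, and the walk uses only good edges with probability at least $1-\eta$. So the exceptional vertices form a fraction at most $\eta$.

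Fix a non-exceptional $r$ whose edges are all good, and put $i=i(r)$. Then $i\in S^c$ and $q_i\le q_j$ for all $j\in S$.

\emph{Step 2: expansion in single flips.} Take $w=\cosh^2\beta/\cosh^2(\beta Y_r)\le e^{2\beta(1-|Y_r|)}$, and let $S'=S\cup\{i\}$. Let $\cE$ be the event that at most one vertex of $S'$ is flipped, and that the event of Lemma \ref{le:good}(a) occurs for all edges at $r$ and along a good path of length at most $5$ from $r$ to $i$. By Lemma \ref{le:good}(a,b), $\prob(\cE^c)\le e^{-3.75\beta}$ and
\[
\E\{w;\cE^c\}\le(\Delta+5)\delta_*e^{2\beta}+(\Delta+1)^2e^{-3.8\beta}e^{0.08\beta}\le e^{-3.7\beta}.
\]
On $\cE$, a vertex $v\in S'$ has $X_v=-\sigma_r$ if it is flipped, and $X_v=\sigma_r$ otherwise. Moreover $w=1$ if no vertex of $S$ is flipped. If one is, then $w$ equals
\[
\omega=\cosh^2\beta/\cosh^2(\beta-2\theta)\in[e^{2\theta},e^{4\theta}].
\]
Put $\alpha_j=\omega q_j$ for $j\in S$, and $\alpha_i=q_i$. Conditioning on all spins but one gives $q_v\ge\prob\{|Y_v|\ge0.96\}/(1+e^{2\beta})$. Since $\omega\le e^{0.05\beta}$, we have $e^{-2\beta}/4\le\alpha_v\le e^{-1.85\beta}$ on $S'$. In particular $\E w\le2$. For distinct $v,v'\in S'$,
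\[
\E\{wX_vX_{v'}\}=\E w-2\alpha_v-2\alpha_{v'}+O(e^{-3.7\beta}).
\]
Set $u_i=0$ and $A=b\,\E w-2\sum_j\alpha_ju_j$. It follows that
\[
\phi_v=A-2\alpha_v(b-2u_v)+O(e^{-3.7\beta}),\qquad v\in S'.
\]
With $y=(A-\phi_S)/2$, we get $b-2u_j=y/\alpha_j+O(e^{-1.7\beta})$ for $j\in S$. Summing over $j$,
\begin{equation}
y\sum_{j\in S}\alpha_j^{-1}=(\Delta-2)b+O(\Delta e^{-1.7\beta}).\label{eq:ysum}
\end{equation}
These two relations give $2=2\|u\|_1\le2\Delta b+O(\Delta e^{-1.7\beta})$, so $b\ge1/(2\Delta)$. Then \eqref{eq:ysum} yields $y\ge(1-3/\Delta)b\alpha_{\min}$, where $\alpha_{\min}=\min_{j\in S}\alpha_j$. On the other hand, the choice of $i$ gives $\alpha_i\le e^{-2\theta}\alpha_{\min}\le(1-4/\Delta)\alpha_{\min}$. Therefore
\[
\phi_i-\phi_S=2y-2\alpha_ib+O(e^{-3.7\beta})\ge\frac{2b\alpha_{\min}}\Delta-O(e^{-3.7\beta})\ge\frac{e^{-2\beta}}{5\Delta^2}.
\]
Since $\phi_S\le2$, the claim follows from \eqref{eq:ratio}.
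\end{proof}

\appendix

\section{Local fields to order $1/\Delta$}\label{app:fields}

This appendix proves Lemma \ref{le:fields}. Throughout, $1.1\le\beta\le\log^2\Delta$.

\subsection{Removing the large eigenvalues}

Let $s=\Delta^{-\eps/8}$. Let $\Pi$ be the spectral projection of $P$ onto the eigenvalues of modulus greater than $s$, and let $k\ge1$ be its rank. Since ${\rm tr}\,P^4=\sum_{u,v}(P^2)_{uv}^2\le2p\Delta^{-1-\eps}$, we have $k\le2p\Delta^{-1-\eps/2}$. Let $B$ be the matrix $P(I-\Pi)$ with its diagonal set to zero. Then
\[
\|B\|_{\rm op}\le2s,\qquad\sum_uB_{vu}^2\le(P^2)_{vv}=1/\Delta\quad\text{for all }v.
\]
The matrix $P-B$ is the off-diagonal part of $P\Pi$. We have $\|P\Pi\|_F^2\le k$ and $|(P\Pi)_{vv}|\le\Pi_{vv}$. Hence, for $\xi\in[-2,2]^V$,
\begin{gather}
|\xi^T(P-B)\xi|+\|(P-B)\xi\|_2^2\le C(\|\Pi\xi\|_2^2+k),\label{eq:PB}\\
\sum_{u,v}|B_{uv}^2-P_{uv}^2|\le2\sqrt{kp/\Delta}\le\eta p/\Delta.\label{eq:PB2}
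\end{gather}

\subsection{Measures close to a product}

Let $\pi$ be a product measure on $\{\pm1\}^V$ with mean $x$. In this subsection $X$ denotes the coordinate vector, and
\[
\xi=X-x,\qquad d_v=1-x_v^2,\qquad z=B\xi,\qquad\Psi(t)=\log\E_\pi e^{t\xi^TB\xi/2}.
\]
We use three standard facts, in which $c,C$ are numerical constants.
\begin{itemize}
\item The entropy inequality: $\E_\nu F\le\KL(\nu\|\pi)+\log\E_\pi e^F$.
\item The Hanson--Wright inequality \cite{RV}, in its exponential moment form: if $A$ is symmetric and $\|A\|_{\rm op}\le c$, then $\log\E_\pi\exp(\xi^TA\xi-\E_\pi\xi^TA\xi)\le C\|A\|_F^2$.
\item Talagrand's inequality \cite{Tal}: if $F$ is convex and $L$-Lipschitz for the Euclidean norm, then $\pi\{|F-\E_\pi F|>t\}\le Ce^{-ct^2/L^2}$.
\end{itemize}
Since $B$ has zero diagonal, the second fact gives
\begin{equation}
0\le\Psi(t)\le C\beta^2p/\Delta\qquad\text{for }0\le t\le2\beta.\label{eq:crude}
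\end{equation}

\begin{lemma}\label{le:product}
For every probability measure $\nu$ on $\{\pm1\}^V$,
\begin{equation}
\sum_v\E_\nu(|z_v|-\ell)_+^2+\sum_v\Big|\E_\nu z_v^2-\sum_uB_{vu}^2d_u\Big|\le\eta\Big(\KL(\nu\|\pi)+\frac p\Delta\Big).\label{eq:transfer}
\end{equation}
Moreover,
\begin{equation}
\Psi(\beta)\le\frac{\beta^2}4\sum_{u,v}B_{uv}^2d_ud_v+\frac{\eta p}\Delta.\label{eq:onsager}
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the Euclidean distance from $z$ to the cube $[-\ell,\ell]^V$. It is a convex $2s$-Lipschitz function of $X$, and $F^2=\sum_v(|z_v|-\ell)_+^2$. Hoeffding's inequality gives $\pi\{|z_v|>t\}\le2e^{-\Delta t^2/2}$, so $\E_\pi F^2\le\eta p/\Delta$. By Talagrand's inequality and $F^2\le2(\E_\pi F)^2+2(F-\E_\pi F)^2$,
\[
\log\E_\pi e^{F^2/s}\le2\E_\pi F^2/s+C.
\]
The entropy inequality, with $p/\Delta\ge1$, now bounds the first sum in \eqref{eq:transfer}.

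For the second sum, note that $\E_\pi z_v^2=\sum_uB_{vu}^2d_u$. Let $\Sigma$ be the diagonal matrix of the signs of $\E_\nu z_v^2-\E_\pi z_v^2$, and let $A=B\Sigma B/s$. Then $\|A\|_{\rm op}\le4s$ and $\|A\|_F^2\le4p/\Delta$. By the entropy and Hanson--Wright inequalities, the second sum is at most $s(\KL(\nu\|\pi)+Cp/\Delta)$.

To prove \eqref{eq:onsager}, let $\nu_t\propto e^{t\xi^TB\xi/2}\pi$ for $0\le t\le\beta$. By convexity and \eqref{eq:crude},
\[
\KL(\nu_t\|\pi)=t\Psi'(t)-\Psi(t)\le\Psi(2t)\le C\beta^2p/\Delta.
\]
So for $\nu=\nu_t$ the right side of \eqref{eq:transfer} is at most $\eta p/\Delta$. The variable $z_v$ does not depend on $X_v$. Under $\nu_t$, the conditional mean of $\xi_v$ given the other spins is
\[
\tanh(\atanh x_v+tz_v)-x_v=td_vz_v+O(\beta^2\min\{z_v^2,|z_v|\}),
\]
where the left side is read as $0$ if $|x_v|=1$. Also $z_v^2\min\{|z_v|,1\}\le8\ell^3+4(|z_v|-\ell)_+^2$, and $\ell^3\le\eta/\Delta$. Hence \eqref{eq:transfer} gives
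\[
\Psi'(t)=\frac12\sum_v\E_{\nu_t}\{\xi_vz_v\}\le\frac t2\sum_{u,v}B_{uv}^2d_ud_v+\frac{\eta p}\Delta.
\]
Integrating over $t\in[0,\beta]$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{le:fields}}

We compare two bounds on $\log Z$ that agree up to $o(p/\Delta)$. Let $H(t)$ be the entropy of a spin with mean $t$, and let $\Phi(t)=\beta t^2/2+H(t)$. For $0<t<1$,
\[
\Phi'(t)=t\Big(\frac{\atanh m}m-\frac{\atanh t}t\Big).
\]
By the power series of $\atanh$, this has the sign of $m-t$ and modulus at least $t|m^2-t^2|/3$. As $\Phi$ is even,
\begin{equation}
\Phi(m)-\Phi(t)\ge(m^2-t^2)^2/12\qquad\text{for }t\in[-1,1].\label{eq:coercive}
\end{equation}

\emph{Lower bound.} Ruozzi \cite[Corollary 4.2]{Ruozzi} proved that the partition function of a binary model with log-supermodular factors is at least its Bethe partition function. In our setting this implies the following. If $\varpi$ is any law of two spins $(X_1,X_2)$, both of mean $m$, with mutual information $I(\varpi)$, then
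\[
\log Z\ge pH(m)+|E|\big(\theta\,\E_\varpi\{X_1X_2\}-I(\varpi)\big).
\]
Let $\varpi$ have density $1+\theta(X_1-m)(X_2-m)$ with respect to the product law. Then $\E_\varpi\{X_1X_2\}=m^2+\theta D^2$ and $I(\varpi)=\theta^2D^2/2+O(\theta^3)$. Therefore
\begin{equation}
\frac1p\log Z\ge\Phi(m)+\frac{\beta^2D^2}{4\Delta}-\frac\eta\Delta.\label{eq:lower}
\end{equation}

\emph{Upper bound.} The ball of radius $\sqrt p$ in the range of $\Pi$ has a $\sqrt k$-net with at most $(3\sqrt{p/k})^k\le e^{\eta p/\Delta}$ points. For $X\sim\mu_{G,\theta}$, let $\tau=\tau(X)$ be a point of the net nearest to $\Pi X$. Let $\nu$ be the conditional law of $X$ given $\tau$, let $x$ be its mean, and let $\pi$ be the product measure with mean $x$. Put $\cK=\KL(\nu\|\pi)$. We use the notation of the previous subsection for this random $\pi$. The conditional mean minimizes the squared error, so
\begin{equation}
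\E\|\Pi\xi\|_2^2\le\E\|\Pi X-\tau\|_2^2\le k.\label{eq:net}
\end{equation}

Now $\log Z$ equals $\frac\beta2\E X^TPX$ plus the entropy of $X$. That entropy is the entropy of $\tau$ plus $\E\{\sum_vH(x_v)-\cK\}$. Also $\E X^TPX=\E x^TPx+\E\xi^TP\xi$, and $x^TPx=\|x\|_2^2-\frac p2\avg_{uv}(x_u-x_v)^2$. Define
\[
T_1=\avg_v\E(m^2-x_v^2)^2,\qquad T_2=\avg_{uv}\E(x_u-x_v)^2.
\]
Using \eqref{eq:PB}, \eqref{eq:coercive} and \eqref{eq:net}, and comparing with \eqref{eq:lower}, we obtain
\begin{equation}
\frac{T_1}{12}+\frac{\beta T_2}4+\frac{\beta^2D^2}{4\Delta}\le\frac1p\E\Big\{\frac\beta2\E_\nu\xi^TB\xi-\cK\Big\}+\frac\eta\Delta.\label{eq:compare}
\end{equation}
We apply the entropy inequality to the expression in braces in two ways. First, it is at most $(\Psi(2\beta)-\cK)/2$. Since the left side of \eqref{eq:compare} is nonnegative, \eqref{eq:crude} gives
\begin{equation}
\E\cK\le C\beta^2p/\Delta.\label{eq:KL}
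\end{equation}
Second, it is at most $\Psi(\beta)$. By \eqref{eq:onsager}, \eqref{eq:PB2} and $d_v-D=m^2-x_v^2$,
\[
\frac1p\E\Psi(\beta)\le\frac{\beta^2}{4\Delta}\avg_v\E d_v^2+\frac\eta\Delta\le\frac{\beta^2}{4\Delta}\big(D^2+2\sqrt{T_1}\big)+\frac\eta\Delta.
\]
The terms $\beta^2D^2/(4\Delta)$ cancel in \eqref{eq:compare}. Since $\beta^2\sqrt{T_1}/(2\Delta)\le T_1/24+C\beta^4/\Delta^2$, we conclude that
\begin{equation}
T_1+T_2\le\eta/\Delta.\label{eq:T}
\end{equation}

\emph{Conclusion.} By \eqref{eq:transfer} and \eqref{eq:KL}, together with \eqref{eq:PB2} and $\avg_v\E|d_v-D|\le\sqrt{T_1}$,
\begin{equation}
\avg_v\E(|z_v|-\ell)_+^2+\avg_v|\E z_v^2-D/\Delta|\le\eta/\Delta.\label{eq:z}
\end{equation}
Since $(z_v^2-\ell^2)_+=(|z_v|-\ell)_+^2+2\ell(|z_v|-\ell)_+$, the Cauchy--Schwarz inequality also gives $\avg_v\E(z_v^2-\ell^2)_+\le\eta/\Delta$.

Let $\bar\sigma_v=\sign(x_v)$. As $m\ge1/2$, we have $\avg_v\E(x_v-m\bar\sigma_v)^2\le4T_1$. With \eqref{eq:T}, this shows $\avg_{uv}\prob\{\bar\sigma_u\ne\bar\sigma_v\}\le\eta/\Delta$. Next,
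\[
Y-m\bar\sigma-z=(Px-x)+(x-m\bar\sigma)+(P-B)\xi.
\]
By Jensen's inequality, $\E\|Px-x\|_2^2\le pT_2$. So \eqref{eq:PB}, \eqref{eq:net} and \eqref{eq:T} give $\avg_v\E(Y_v-m\bar\sigma_v-z_v)^2\le\eta/\Delta$. If $\sigma_v\ne\bar\sigma_v$, then $|Y_v-m\bar\sigma_v|\ge1/2$. In view of \eqref{eq:z}, it follows that $\avg_v\prob\{\sigma_v\ne\bar\sigma_v\}\le\eta/\Delta$. This bounds the first term of the lemma.

It also shows that $\avg_v\E(\zeta_v-\bar\sigma_vz_v)^2\le\eta/\Delta$. As $\avg_v\E z_v^2\le2/\Delta$, Cauchy--Schwarz gives $\avg_v\E|\zeta_v^2-z_v^2|\le\eta/\Delta$. The other two bounds of the lemma now follow from those for $z$.\qed

\section{Good edges and good vertices}\label{app:good}

This appendix proves Lemma \ref{le:good}. We apply Lemma \ref{le:fields} at $\beta=4$ and amplify the result by superposing independent percolations, as in the usual sprinkling argument.

Let $\varphi_\beta$ be the random-cluster measure on $G$ with edge parameter $1-e^{-2\beta/\Delta}$ and cluster weight $2$. We need two standard facts \cite[Chapters 1 and 3]{Grimmett}. Giving the clusters independent uniform signs produces $\mu_{G,\theta}$. Also, $\varphi_\beta$ lies stochastically between the Bernoulli bond percolations with parameters $\tanh\theta\ge1-e^{-\theta}$ and $1-e^{-2\theta}$.

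\emph{Part (a).} For an edge $uv$, give each vertex $k$ the weight $(P_{uk}+P_{vk})/2$. The weights sum to $1$. Let $\cD_{uv}$ be the decreasing event that every cluster has weight less than $0.99$. Outside $\cD_{uv}$, one cluster contains at least $98\%$ of each of $\partial u$ and $\partial v$. The event in (a) then occurs.

On $\cD_{uv}$, the clusters can be split into two groups, each of weight at least $0.01$. Their contributions to $(Y_u+Y_v)/2$ are independent and symmetric. So with conditional probability at least $1/2$ their product is nonpositive, in which case $|Y_u+Y_v|/2\le0.99$. At $\beta=4$ we have $m>0.999$, and this inequality forces $\sigma_u\ne\sigma_v$ or $\max\{|\zeta_u|,|\zeta_v|\}\ge0.009$. By Lemma \ref{le:fields}, for some $c_1=c_1(\eps)>0$,
\[
\avg_{uv}\varphi_4(\cD_{uv})\le\Delta^{-1-2c_1}.
\]
Declare $uv$ good if $\varphi_4(\cD_{uv})\le\Delta^{-c_1}$. At most a fraction $\Delta^{-1-c_1}$ of the edges are not good. Declare a vertex good if at most a fraction $\Delta^{-c_1/2}$ of its edges are not good. At most a fraction $\Delta^{-1-c_1/2}$ of the vertices are not good.

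The measure $\varphi_\beta$ dominates the union of $\lfloor\beta/8\rfloor$ independent percolations with parameter $1-e^{-8/\Delta}$. Each of these dominates $\varphi_4$. Hence, for a good edge,
\[
\varphi_\beta(\cD_{uv})\le\Delta^{-c_1\lfloor\beta/8\rfloor}\le\delta_*,
\]
provided $\beta\ge\beta_1:=\max\{100,320/c_1\}$ and $c_1\log\Delta\ge320$.

\emph{Part (b).} Suppose all vertices of a set $T$ of size $t\le\Delta/100$ are flipped. Then $\sum_{k\in\partial v\setminus T}X_vX_k\le-0.95\Delta$ for each $v\in T$. Reversing the spins in $T$ is an injective map that multiplies the probability of the configuration by at least $e^{1.9\beta t}$. The bound follows.

\emph{Part (c).} Let $t=\lceil\Delta/(4\beta)\rceil$. By (b), at least $t$ neighbors of $v$ are flipped with probability at most
\[
(e\Delta/t)^te^{-1.9\beta t}\le e^{-\beta t}\le e^{-\Delta/4}\le\delta_*.
\]
By (a), outside an event of probability $\Delta\delta_*$, each neighbor $k$ across a good edge is flipped or has $X_k=\sigma_v$. Outside both events, $|Y_v|\ge1-1/(2\beta)-2\Delta^{-c_1/2}\ge1-1/\beta$. Since also $m\ge\tanh(\beta/2)\ge1-1/\beta$, we get $|\zeta_v|\le1/\beta$.\qed

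\section{Analysis of $\rlr(\lambda)$ on graphs of large girth}\label{app:tree}

\subsection{The tree measure}

Let $\mu_\pm$ be the plus and minus states on the $\Delta$-regular tree. Montanari, Mossel and Sly \cite[Theorem 2.4 and Section 2.3]{MMS} proved the following for every $\theta>0$ and every sequence of $\Delta$-regular graphs converging locally to the tree. For each fixed radius, the law of the spins in the ball around a uniform vertex converges in probability to the corresponding marginal of $(\mu_++\mu_-)/2$. For vertex-transitive graphs the convergence therefore holds at every vertex.

We recall the standard description of $\mu_+$ \cite[Chapter 12]{Georgii}. Let $h\ge0$ be the largest solution of
\begin{equation}
h=(\Delta-1)\atanh(\tanh\theta\tanh h).\label{eq:cavity}
\end{equation}
Then $\mu_+$ is a tail-trivial Markov chain on the tree, with constant magnetization $m_+\ge0$. Given that its parent has spin $x$, a vertex has conditional mean $\tanh(h+\theta x)=m_++\rho(x-m_+)$, where $\rho\in(0,1)$. The law of $X_S$ is proportional to $e^{hM}\cosh(\theta M)$. By the Markov property, for any function $g$ and any vertex $i$ at distance $d\ge1$ from the root,
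\begin{equation}
\E_+\{X_ig(M)\}=m_+\E_+g(M)+\frac{\rho^{d-1}}\Delta\Cov_+(M,g(M)).\label{eq:tree}
\end{equation}

\begin{lemma}\label{le:cov}
Let $g(M)=M\sech^2(\theta M)$.
\begin{itemize}
\item[(a)] For each $\Delta\ge3$ and all large $\theta$, $\ \Cov_+(M,g(M))<0$.
\item[(b)] If $\Delta\ge\Delta_1(\eps)$ and $0<\beta\le K_*-\eps$, then $\Cov_+(M,g(M))>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is a low-temperature expansion like that of \cite[Appendix C.3]{BM}. Constants here depend on $\Delta$. For large $\theta$, the right side of \eqref{eq:cavity} evaluated at $3\theta/2$ exceeds $3\theta/2$, so $h\ge3\theta/2$. We have
\[
\frac{\mu_+\{M=\Delta-2t\}}{\mu_+\{M=\Delta\}}=\binom\Delta te^{-2ht}\,\frac{\cosh(\theta(\Delta-2t))}{\cosh(\theta\Delta)},
\]
and thus $\Delta-\E_+M=O(e^{-2h})$. Consider the contributions to $\E_+\{(M-\E_+M)g(M)\}/g(\Delta)$. That of $t=0$ is $O(e^{-2h})$. That of $t=1$ is at most $-ce^{-2(h-\theta)}$, because $\Delta-2\ge1$. Those of $t\ge2$ are $O(e^{-4(h-\theta)})$. The term $t=1$ dominates as $\theta\to\infty$.

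(b) Equation \eqref{eq:cavity} gives $h\le\beta\tanh h$, so $h<h_*$. Put $Y=M/\Delta$. The law of $X_S$ has density between $1/\cosh K_*$ and $\cosh K_*$ with respect to independent spins of mean $\tanh h$. Hence $\Var_+(Y)\ge c/\Delta$, and $|Y-\tanh h|\le\eps/4$ with probability at least $1-Ce^{-c\Delta}$. For $|y-\tanh h|\le\eps/4$ we have $|\beta y|\le h_*-\eps/3$. On this interval the derivative of $y\sech^2(\beta y)$ is
\[
\sech^2(\beta y)\,(1-2\beta y\tanh(\beta y))\ge c.
\]
Writing the covariance with two independent copies of $Y$, we obtain
\[
\Cov_+(Y,Y\sech^2(\beta Y))\ge c/\Delta-Ce^{-c\Delta}>0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:small}}

Let $\Delta_0$ correspond to $\eps=1/2$ in Theorem \ref{th:main}. Regular graphs of girth at least $5$ belong to $\cG(\Delta,1/2)$. So for $\Delta\ge\Delta_0$, any $K\ge2$ works.

Choose $K\ge2$ so that Lemma \ref{le:cov}(a) applies whenever $3\le\Delta<\Delta_0$ and $\theta>K/\Delta$. On the tree, $Q_{SS}\one=\Delta^{-1}\E_+\{Mg(M)\}\one$. By \eqref{eq:tree}, a vertex $i$ at distance $2$ from the root has
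\[
Q_{iS}Q_{SS}^{-1}\one=1-(1-\rho)\frac{\Cov_+(M,g(M))}{\E_+\{Mg(M)\}}=:1+2\gamma>1.
\]
The entries of $Q$ are expectations of even local functions. By local convergence, every graph far enough along the sequence has a vertex with $\cI_r\ge1+\gamma$. Lemma \ref{le:nec} completes the proof.\qed

\subsection{Proof of Theorem \ref{th:sharp}}

For $b\in(0,\theta)$, let
\[
g_b(M)=\tanh(\theta M)-\tanh(bM),\qquad\lambda_b=\E_+\{Mg_b(M)\}/\Delta>0.
\]
We claim that $n_{\rlr(\lambda_b)}(G_p,\theta)=O(\log p)$ whenever $\Cov_+(M,g_b(M))>0$.

The claim implies the theorem. As $b\uparrow\theta$, we have $g_b/(\theta-b)\to g$, and $\lambda_b$ tends continuously to $0$. So Lemma \ref{le:cov}(b) gives part (a). For small $b$, the function $g_b$ is strictly increasing on the finite range of $M$, which gives part (b).

To prove the claim, put $\gamma=(1-\rho)\Cov_+(M,g_b(M))/\Delta$. We first show that
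\begin{equation}
\limsup_{p\to\infty}\ \max_{r}\max_{i\in S^c}|\E\{X_ig_b(M)\}|\le\lambda_b-\gamma.\label{eq:dual}
\end{equation}
Since $g_b$ is odd and positive for $M>0$, and $h\ge0$, we have $\E_+g_b\ge0$. The right side of \eqref{eq:tree} with $g=g_b$ equals $\lambda_b$ for $d=1$. It lies in $[0,\lambda_b-\gamma]$ for $2\le d\le\infty$. So local convergence handles the vertices $i$ within distance $2t$ of $r$, for any fixed $t\ge2$.

For the remaining $i$, condition on the spins at distance at least $t$ from both $r$ and $i$. Then $X_i$ and $M$ are independent. For large girth, monotonicity bounds the conditional mean of $X_i$ in modulus by $m_t$, the root magnetization of the depth-$t$ tree with plus boundary condition. Hence
\[
|\E\{X_ig_b(M)\}|\le m_t\,\E\big|\E\{g_b(M)\mid\text{spins at distance }t\text{ from }r\}\big|.
\]
The last factor is the expectation of an even local function, and converges to its value under $\mu_+$. As $t\to\infty$, that value tends to $\E_+g_b$ by tail triviality and backward martingale convergence, while $m_t\to m_+$. This proves \eqref{eq:dual}.

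We finish with the primal-dual witness argument of \cite{RWL}. Fix a small $\upsilon>0$, and take $n\ge C(\upsilon,\Delta)\log(p/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical law of $X_{S\cup\{r,i\}}$ is within $\ell_1$ distance $\upsilon$ of the true law for all $r,i$. For large $p$, the true law of $X_{S\cup\{r\}}$ is within $\upsilon$ of its tree limit.

Under the limit law, the objective \eqref{eq:rlr} with $\lambda=\lambda_b$, restricted to $\reals^S$, is strictly convex. By the definition of $\lambda_b$, its minimizer is $b\one$. The empirical restricted objective approaches it locally uniformly as $\upsilon\to0$, and is strictly convex for small $\upsilon$. So it has a unique minimizer $\hat a$, and $\hat a\to b\one$ uniformly as $\upsilon\to0$. For a small fixed $\upsilon$ and large $p$, the vector $\hat a$ is therefore positive on $S$, and \eqref{eq:dual} gives $|W_i(\hat a)|\le\lambda_b-\gamma/2$ for all $i\in S^c$.

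By \eqref{eq:kkt}, $\hat a$ minimizes the unrestricted objective. All minimizers have the same scores, because the loss is strictly convex in the fitted values $a\cdot x^{(l)}$. Thus they all vanish on $S^c$ and coincide with $\hat a$. This holds for every $r$, so the algorithm succeeds.\qed

\end{document}
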